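\documentclass[11pt,reqno,a4paper]{amsart}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[hmarginratio={1:1},vmarginratio={1:1},textwidth=400pt]{geometry}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}
\newtheorem{assumption}{Assumption}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\Cc}{\mathcal{C}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\spt}{spt}

\begin{document}

\title[A comparison argument for partial transport]
{A comparison argument for unidimensional semi-discrete partial
optimal transport}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We revisit the regularization of one-dimensional semi-discrete partial
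optimal transport proposed by Cances and Leclerc, in which the source
density is spread over a strip of half-width $\eps$. These authors
proved, through a spectral analysis of the Hessian, that the optimal
potential moves by $O(\eps^2)$. We give a short proof which involves
no second derivative. Thickening only changes the cost of leaving mass
in place, by at most $\eps^2$, and a discrete maximum principle then
shows that each component of the potential increases by an amount
between $0$ and $\eps^2$. This estimate is sharp, holds for every
$\eps$, and requires no bound on the density. Finally, we use the same
argument to recover the differential equation satisfied by the
regularized potentials, without computing the Hessian.
\end{abstract}

\maketitle

\section{Introduction}

In partial optimal transport, only a given amount of the available
mass has to be moved, and selecting this mass is part of the problem.
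The theory goes back to Caffarelli and McCann~\cite{CM}, who reduced
it to balanced transport by adding a \textit{fictitious point} that
collects the unused mass. For two densities and the quadratic cost,
uniqueness and free boundaries were studied in~\cite{CM} and by
Figalli~\cite{Fig}. Later, D\'avila and Kim~\cite{DK} showed that the
potential varies monotonically with the transported mass.

\subsection{Semi-discrete partial transport on the line}
When the target measure has finite support, the dual problem is
finite-dimensional. In the balanced case, Kitagawa, M\'erigot and
Thibert~\cite{KMT} proved that it can be solved by a damped Newton
method. In 2025, Cances and Leclerc~\cite{CL} observed that the dual
functional of partial transport on the line need not be twice
differentiable, and they smoothed it by giving the density a thickness
$2\eps$. Their main theorem says that the resulting error on the
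optimal potential is $O(\eps^2)$.

Their proof, the only one we know of, integrates an ODE in $\eps$. It
requires a lower bound on the spectrum of minus the Hessian,
uniform in $\eps$, which comes from geometric estimates on the cells
and from an inequality of Fiedler~\cite{Fie} on graph Laplacians. It
also uses a bound on a mixed derivative, a $\Gamma$-convergence
argument, and a separate proof of uniqueness for $\eps=0$ based on
one-sided derivatives. We replace all of these steps by one comparison
between two maximizers.

\subsection{Comparison principles for potentials}
The mechanism we use is classical: raising some components of the
potential enlarges the union of the corresponding cells. This
monotonicity underlies the method of Oliker and Prussner~\cite{OP}.
Applying it to the indices where the difference of two solutions is
largest is the usual proof of a discrete maximum principle. Related
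ideas appear in Rheinboldt's theory of $M$-functions~\cite{Rhe} and in
the work of Berry, Gandhi and Haile~\cite{BGH} on demand systems,
whose outside good plays the role of the fictitious point. The link
between monotonicity and estimates in the supremum norm is the subject
of a note by Crandall and Tartar~\cite{CT}. More recently, L\'eger and
Sylvestre~\cite{LS} obtained comparison principles for Kantorovich
potentials under a change of marginal. For uniqueness of potentials
under connectedness assumptions, we refer to~\cite{SHM,Ford}. None of
these results is invoked below. Our contribution is to notice that
the thickening is a perturbation to which this mechanism applies.

\subsection{Precise setting}
Let $\rho$ be a probability measure on $\R$, let $y_1<\dots<y_N$, and
let $\alpha=(\alpha_1,\dots,\alpha_N)$ be a vector of positive weights
such that $\alpha_0:=1-\sum_{i=1}^N\alpha_i>0$. We write
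$t_+=\max\{t,0\}$. The dual functional of the partial transport from
$\rho$ to $\sum_{i=1}^N\alpha_i\delta_{y_i}$ and its regularization
are defined, for $\psi\in\R^N$ and $\eps>0$, by
\begin{align*}
\K^0(\psi)&=\sum_{i=1}^N\alpha_i\psi_i
-\int_\R\Big(\max_{1\le i\le N}[\psi_i-|x-y_i|^2]\Big)_+\,d\rho(x),\\
\K^\eps(\psi)&=\sum_{i=1}^N\alpha_i\psi_i
-\eps^2\int_\R f^*\Big(\eps^{-2}\max_{1\le i\le N}
[\psi_i-|x-y_i|^2]\Big)\,d\rho(x),
\end{align*}
where $f^*(t)$ equals $0$ for $t<0$, $\frac23t^{3/2}$ for
$0\le t\le1$, and $t-\frac13$ for $t>1$.

\begin{assumption}\label{a:weak}
The measure $\rho$ has a density and a finite second moment, and
$I:=\spt\rho$ is an interval.
\end{assumption}

\begin{theorem}\label{thm:main}
Under Assumption~\ref{a:weak}, for every $\eps\ge0$ the functional
$\K^\eps$ has a unique maximizer $\psi^\eps$, which lies in
$(0,\infty)^N$. Setting $\psi^*=\psi^0$, we have
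\begin{equation}\label{eq:main}
0\le\psi_i^\eps-\psi_i^*\le\eps^2,\qquad 1\le i\le N.
\end{equation}
In particular, $\|\psi^\eps-\psi^*\|\le\sqrt N\,\eps^2$ in the
Euclidean norm.
\end{theorem}

This contains~\cite[Theorem~1]{CL}. The proof given there requires
$\eps$ to be small and the density to be continuous and positive on a
compact interval, and for fixed $\rho$ its constant grows at least
like $N^{9/2}$. Assumption~\ref{a:weak} also allows the Gaussian and
triangular densities of the experiments in~\cite{CL}. The detailed
form of the theorem, in~\cite[Section~4]{CL}, further asserts that
$\eps\mapsto\psi^\eps$ is a $\Cc^1$ solution of an ODE. We prove this
as Theorem~\ref{thm:ode}, under the hypothesis of~\cite{CL}.

The idea behind~\eqref{eq:main} is that the thickening makes the
fictitious point more attractive by at most $\eps^2$. If some
component of the potential rose by more than that, the cells whose
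components rose the most would together gain mass. This is impossible
because their masses are prescribed.

\subsection{Outline}
Section~\ref{sec:setting} writes all the functionals $\K^\eps$ as
integrals against a single measure. Section~\ref{sec:comparison}
contains the comparison argument and the proof of
Theorem~\ref{thm:main}. The ODE, which plays no part in the
convergence rate, is derived in Section~\ref{sec:ode}.

\section{Thickening as a change of cost for the fictitious point}
\label{sec:setting}

Assumption~\ref{a:weak} is in force from now on. We equip
$Q=I\times[0,1]$ with the probability measure
$dP(x,s)=d\rho(x)\,ds$. The set $Q$ is convex, and each of its
non-empty relatively open subsets has positive measure. Given
$\eps\ge0$ and $\psi\in\R^N$, we define $N+1$ functions on $Q$, called
the \textit{gains}:
\[
u_0(x,s)=\eps^2s^2,\qquad
u_i(x,s)=\psi_i-|x-y_i|^2\quad(1\le i\le N).
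\]
The index $0$ stands for the fictitious point. A direct integration
gives $f^*(t)=\int_0^1(t-s^2)_+\,ds$, so that for $\eps>0$
\[
\eps^2f^*(\eps^{-2}t)=\int_0^1\max\{t,\eps^2s^2\}\,ds-\frac{\eps^2}3.
\]
Hence, for every $\eps>0$, and trivially for $\eps=0$,
\begin{equation}\label{eq:K}
\K^\eps(\psi)=\sum_{i=1}^N\alpha_i\psi_i
-\int_Q\max_{0\le i\le N}u_i\,dP+\frac{\eps^2}3.
\end{equation}
This is the two-dimensional interpretation of~\cite{CL}, rescaled so
that neither the domain nor the measure depends on $\eps$. The
$i$th \textit{cell} is the subset of $Q$ where $u_i$ is strictly
larger than the $N$ other gains. We denote its $P$-measure by
$G_i^\eps(\psi)$, and we set $G^\eps=(G_1^\eps,\dots,G_N^\eps)$. The
following facts are standard, and we include their proof.

\begin{proposition}\label{prop:basic}
For every $\eps\ge0$ and $\psi\in\R^N$, the gains are pairwise
distinct $P$-almost everywhere. The functional $\K^\eps$ is concave
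and $\Cc^1$, with $\nabla\K^\eps=\alpha-G^\eps$, so its maximizers are
the solutions of $G^\eps(\psi)=\alpha$. Maximizers exist, and they lie
in $(0,\infty)^N$.
\end{proposition}

\begin{proof}
For fixed $s$ and $i\ne j$, the difference $u_i-u_j$ is a non-constant
polynomial in $x$, which gives the first claim. The integrand
in~\eqref{eq:K} is convex and $1$-Lipschitz in $\psi$, and at almost
every point of $Q$ the maximal index is unique and unaffected by a
small change of $\psi$. Concavity follows, and dominated convergence
gives the partial derivatives and their continuity.

For existence, set $\psi_0=0$ and $M=\max_{0\le i\le N}\psi_i$. Since
$\max_iu_i\ge M-\max_k|x-y_k|^2$, there is a constant $C$ independent
of $\psi$ such that
\[
\K^\eps(\psi)\le C-\sum_{i=0}^N\alpha_i(M-\psi_i)
\le C-\Big(\min_{0\le i\le N}\alpha_i\Big)\|\psi\|_\infty .
\]
Thus a maximizer exists. At any maximizer the $i$th cell is non-empty
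for $1\le i\le N$, and on this cell $\psi_i\ge u_i>u_0\ge0$.
\end{proof}

\section{A comparison principle for the regularized problem}
\label{sec:comparison}

Uniqueness and both inequalities in~\eqref{eq:main} are instances of
one statement.

\begin{theorem}\label{thm:comparison}
Let $\eps,\delta\ge0$. If $\psi$ maximizes $\K^\eps$ and $\varphi$
maximizes $\K^\delta$, then
\[
\max_{1\le i\le N}(\psi_i-\varphi_i)\le(\eps^2-\delta^2)_+ .
\]
\end{theorem}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Existence and positivity are in Proposition~\ref{prop:basic}. Apply
Theorem~\ref{thm:comparison} to two maximizers, in both orders. Equal
parameters give uniqueness, and the parameters $\eps$ and $0$
give~\eqref{eq:main}.
\end{proof}

The next example shows that~\eqref{eq:main} is sharp. The case
$\alpha_1=\frac12$ was used in~\cite{CL} to show that the exponent is
optimal.

\begin{example}
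Let $\rho$ be uniform on $[0,1]$, $N=1$ and $y_1=0$. Then
$G^\eps(\psi)$ is the area of $\{x^2+\eps^2s^2<\psi\}$ in the unit
square, and $\psi^*=\alpha_1^2$. For $\eps\le\alpha_1$ we have
$\psi^\eps\ge\psi^*\ge\eps^2$, and Jensen's inequality gives
\[
\alpha_1\le\int_0^1\sqrt{\psi^\eps-\eps^2s^2}\,ds
\le\sqrt{\psi^\eps-\eps^2/3},
\]
that is, $\psi^\eps-\psi^*\ge\eps^2/3$. Moreover, $G^\eps$ is an
increasing homeomorphism from $[0,1+\eps^2]$ onto $[0,1]$. For fixed
$\eps$, the difference $\psi^\eps-\psi^*$ therefore tends to $0$ as
$\alpha_1\to0$ and to $\eps^2$ as $\alpha_1\to1$.
\end{example}

\subsection{Proof of the comparison principle}
The following lemma says that a group of cells acquires mass when its
gains rise more than all the others.

\begin{lemma}\label{lem:gain}
Let $\varphi$ maximize $\K^\delta$ and let $S\subseteq\{1,\dots,N\}$
be non-empty. With the gains of $(\delta,\varphi)$, define
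\[
w=\max_{i\in S}u_i-\max_{j\in\{0,\dots,N\}\setminus S}u_j .
\]
Then $w$ takes both positive and negative values on $Q$. Suppose that,
when $(\delta,\varphi)$ is replaced by a pair $(\eps,\psi)$, the gains
indexed by $S$ increase by a constant $m$ and all other gains increase
by at most $m-\eta$, where $\eta>0$. Then
\begin{equation}\label{eq:gain}
\sum_{i\in S}\big(G_i^\eps(\psi)-\alpha_i\big)\ge P(-\eta<w<0)>0 .
\end{equation}
\end{lemma}

\begin{proof}
By Proposition~\ref{prop:basic}, we have $P(w=0)=0$ and
\[
P(w>0)=\sum_{i\in S}G_i^\delta(\varphi)=\sum_{i\in S}\alpha_i\in(0,1),
\]
so $w$ takes both signs. After the replacement, the largest gain has
its index in $S$ at every point where $w>-\eta$. Hence
$\sum_{i\in S}G_i^\eps(\psi)\ge P(w>-\eta)$, and subtracting $P(w>0)$
gives the first inequality. Since $w$ is continuous and $Q$ is
connected, the relatively open set $\{-\eta<w<0\}$ is non-empty, which
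gives the second one.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:comparison}]
Let $m=\max_{1\le i\le N}(\psi_i-\varphi_i)$, let $S$ be the set of
indices attaining this maximum, and suppose that
$m>(\eps^2-\delta^2)_+$. Replace $(\delta,\varphi)$ by $(\eps,\psi)$.
The gains indexed by $S$ increase by $m$. Any other gain $u_j$ with
$j\ge1$ increases by the constant $\psi_j-\varphi_j<m$, and $u_0$
increases by
\[
(\eps^2-\delta^2)s^2\le(\eps^2-\delta^2)_+<m .
\]
Lemma~\ref{lem:gain} thus applies for some $\eta>0$,
and~\eqref{eq:gain} contradicts $G^\eps(\psi)=\alpha$.
\end{proof}

\begin{remark}
The order of the real line has not been used so far. The same proof
gives Theorem~\ref{thm:main} for distinct points $y_i\in\R^d$ and any
probability density on $\R^d$ with finite second moment and connected
support.
\end{remark}

\section{The ODE satisfied by the regularized potentials}
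\label{sec:ode}

We now adopt the hypothesis of~\cite{CL}, which implies
Assumption~\ref{a:weak}.

\begin{assumption}\label{a:strong}
The support $I$ is a compact interval, on which $\rho$ has a
continuous density with values in
$[\rho_{\min},\rho_{\max}]\subset(0,\infty)$.
\end{assumption}

\begin{theorem}\label{thm:ode}
Under Assumption~\ref{a:strong}, let $\eps_0=\min_i\sqrt{\psi_i^*}>0$.
The curve $\eps\mapsto\psi^\eps$ is $\Cc^1$ on $(0,\eps_0)$, where it
solves
\begin{equation}\label{eq:ode}
[D_\psi G^\eps(\psi^\eps)]\,\dot\psi^\eps
+(\partial_\eps G^\eps)(\psi^\eps)=0,
\end{equation}
and the matrix $D_\psi G^\eps(\psi^\eps)=-D^2\K^\eps(\psi^\eps)$ is
invertible.
\end{theorem}

Since $\alpha_i=G_i^0(\psi^*)\le2\rho_{\max}\sqrt{\psi_i^*}$, we have
$\eps_0\ge\min_{1\le i\le N}\alpha_i/(2\rho_{\max})$, so this interval
contains the one obtained in~\cite{CL}. As in that work, we apply the
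implicit function theorem. Here, however, no estimate has to be
uniform in $\eps$.

\subsection{Notations}
Write $I=[z_0,z_N]$. For $1\le i<N$, we have
\begin{equation}\label{eq:z}
u_{i+1}-u_i=2(y_{i+1}-y_i)(x-z_i),\qquad
z_i:=\frac{y_i+y_{i+1}}2-\frac{\psi_{i+1}-\psi_i}{2(y_{i+1}-y_i)}.
\end{equation}
Let $\Omega$ be the open set of pairs
$(\eps,\psi)\in(0,\infty)\times\R^N$ such that
\[
\eps^2<\min_{1\le i\le N}\psi_i
\qquad\text{and}\qquad z_0<z_1<\dots<z_N .
\]
It contains $(\eps,\psi^\eps)$ for $0<\eps<\eps_0$. Indeed,
$\psi_i^\eps\ge\psi_i^*>\eps^2$ by~\eqref{eq:main}, and $z_{i-1}<z_i$
because the $i$th cell has positive measure and lies in
$\{z_{i-1}\le x\le z_i\}$.

\subsection{Proof of the theorem}
We check the two hypotheses of the implicit function theorem in turn.

\begin{lemma}\label{lem:C1}
The map $(\eps,\psi)\mapsto G^\eps(\psi)$ is $\Cc^1$ on $\Omega$.
\end{lemma}

\begin{proof}
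Let $F\in\Cc^1(\R)$ be a function whose derivative on $I$ is the
density of $\rho$, and let $1\le i\le N$. By~\eqref{eq:z}, for
$(\eps,\psi)\in\Omega$ the slice of the $i$th cell at height $s$ is,
up to endpoints, the intersection of $(z_{i-1},z_i)$ with
$(y_i-r,y_i+r)$, where $r=\sqrt{\psi_i-\eps^2s^2}$. Therefore
\[
G_i^\eps(\psi)=\int_0^1\big[F(b_+)-F(b_-)\big]\,ds,\qquad
b_\pm=\max\big\{z_{i-1},\min\{z_i,\,y_i\pm r\}\big\}.
\]
As $r^2\ge\psi_i-\eps^2>0$, the integrand is locally Lipschitz on
$\Omega$, uniformly in $s$. Fix a point of $\Omega$. Since $r$ is
strictly decreasing in $s$, there are at most four values of $s$ for
which one of $y_i\pm r$ equals $z_{i-1}$ or $z_i$. For any other $s$,
the integrand is $\Cc^1$ in $(\eps,\psi)$ near that point. By
dominated convergence, the partial derivatives of $G_i^\eps(\psi)$
exist and are obtained by differentiating under the integral sign.
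They are continuous by dominated convergence again, since a convergent
sequence in $\Omega$ and its limit exclude only countably many values
of $s$.
\end{proof}

\begin{lemma}\label{lem:invertible}
For $0<\eps<\eps_0$, the matrix $D_\psi G^\eps(\psi^\eps)$ is
invertible.
\end{lemma}

\begin{proof}
Suppose that its kernel contains some $v\ne0$. Changing the sign of
$v$ if necessary, we may assume that $m=\max_iv_i>0$. Set $v_0=0$,
$S=\{i:v_i=m\}$ and $\eta=m-\max_{j\notin S}v_j>0$. For $t>0$,
Lemma~\ref{lem:gain}, applied with
$(\delta,\varphi)=(\eps,\psi^\eps)$ and with $tm,t\eta$ in place of
$m,\eta$, gives
\begin{equation}\label{eq:small}
P(-t\eta<w<0)\le
\sum_{i\in S}\big(G_i^\eps(\psi^\eps+tv)-\alpha_i\big)=o(t)
\qquad\text{as }t\to0^+.
\end{equation}
Now $w$ is $L$-Lipschitz on the rectangle $Q$ for some $L>0$, and it
takes both signs. Choose $\kappa>0$ and two disks in $Q$ of the same
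radius $a$, with $w>0$ on one and $w<-\kappa$ on the other. If
$t\eta\le\kappa$, every segment joining the two disks meets
$\{-t\eta<w<0\}$ in a set of length at least $t\eta/L$. Integrating
over the lines that meet the disks and are parallel to the line
through their centers, we get
$P(-t\eta<w<0)\ge2a\rho_{\min}\,t\eta/L$. This
contradicts~\eqref{eq:small}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:ode}]
By Lemmas~\ref{lem:C1} and~\ref{lem:invertible} and the implicit
function theorem, near each point of $(0,\eps_0)$ the equation
$G^\eps(\psi)=\alpha$ has a solution which is a $\Cc^1$ function of
$\eps$. This solution maximizes $\K^\eps$ by
Proposition~\ref{prop:basic}, so it equals $\psi^\eps$ by uniqueness.
Differentiating $G^\eps(\psi^\eps)=\alpha$ yields~\eqref{eq:ode}.
\end{proof}

\end{document}
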